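# Scenario trees of nearly minimal size and their convergence for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Scenario trees are often obtained by bundling a finite set of scenarios. The error estimates of Heitsch and Römisch for this procedure are a posteriori, and their convergence conditions do not cover samples from continuous distributions. We construct trees by reducing every stage separately and attaching the resulting nodes at random. For Euclidean stage norms and $q=\min\{r,2\}$, the $L_r$-error is at most $9\sqrt r$ times the $\ell^q$-norm of the separate reduction errors. For fixed $r$ and $\theta>0$, this gives a polynomial algorithm that meets a tolerance $\varepsilon$ with at most $1+\theta$ times the number of nodes needed for tolerance $\varepsilon/O((\log T)^{1/q})$. For $r\le2$ the underlying estimate is sharp. If every stage is used and the numbers of nodes grow suitably, trees built from independent samples converge in nested distance for every process in $L_r$. The forward algorithm of Heitsch and Römisch also converges on such samples when its error tends to zero and its number of nonterminal nodes is of smaller order than the sample size. The second condition is necessary if the last conditional distribution has infinite support. Optimal values converge under recourse and boundedness assumptions.

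**Keywords** Stochastic programming · Multistage · Scenario tree · Scenario reduction · Approximation algorithm · Nested distance

**Mathematics Subject Classification** 90C15

## 1 Introduction

A multistage stochastic program describes decisions that alternate with observations of a process $\xi=(\xi_1,\dots,\xi_T)$ with components in $\mathbb R^d$. The first component is deterministic. The decision $x_t$ must be measurable for the $\sigma$-field $\mathcal F_t(\xi)$ generated by $\xi_{\le t}=(\xi_1,\dots,\xi_t)$. We consider the linear model

$$
v(\xi)=\inf\left\{\mathbb E\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\ \middle|\ \begin{array}{l}x_t\in X_t,\ x_t\text{ is }\mathcal F_t(\xi)\text{-measurable},\\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t),\ t\ge2\end{array}\right\}\tag{1}
$$

with nonempty polyhedra $X_t$ and affine maps $b_t,h_t,A_{t,1}$. For computation, $\xi$ is replaced by a scenario tree, whose number of nodes determines the size of the linear program.

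Heitsch and Römisch [8] start from a process $\hat\xi$ with $N$ scenarios and bundle these, backward or forward in time, into a tree $\xi_{\rm tr}$. Their Theorems 4.1 and 4.4 bound $\|\hat\xi-\xi_{\rm tr}\|_r$ by the sum of the errors incurred during the run. Each summand depends on the preceding steps, and the tree is not compared with the best one of its size. Their Propositions 5.2 and 5.4 give convergence of optimal values when the filtration of $\hat\xi$ is close to, or contained in, that of $\xi$. For samples from a continuous distribution the methods remain heuristics, although the forward method is used on generated fans in practice [16].

Later work includes (1) constant-factor algorithms for two-stage scenario reduction [21], (2) local or greedy methods for multistage trees [6,11,14], (3) branching numbers that optimize an error bound when the conditional distributions are known [19], and (4) trees built from sample paths that converge in the nested distance of [17]. The last use kernel smoothing [18] or grids fixed before the data are seen [1,3]. We know of no earlier approximation ratio for bundling under a node budget with a general horizon, and of no convergence proof for the forward method on samples from general distributions.

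The present paper strengthens both groups of results in [8]. Let the stage norm be Euclidean and put $q=\min\{r,2\}$.

1. Theorem 4.1 gives an a priori error estimate. It involves only two-stage reduction errors of the *original* process $\hat\xi$, and sums them in $\ell^q$ instead of $\ell^1$. It leads to a polynomial algorithm whose trees have minimal size up to a factor $1+\theta$, if competitors must meet a tolerance smaller by a factor $O_{r,\theta}((\log T)^{1/q})$.
2. Theorem 5.3 proves convergence in nested distance, both for the forward method and for the new construction with every stage used and suitably growing numbers of nodes. It covers the two filtration conditions of [8], without monotonicity assumptions. It also covers independent sampling from any $\xi\in L_r$, provided that $o(N)$ scenarios are selected at each stage before the last. The selection may depend on the sample in any way.

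Several ingredients have precedents. Separate quantization of the stages is used for Markov chains in [5]. Nesting separately computed clusterings is the approach of [12], for a single metric. The two-martingale decomposition in Theorem 4.1 is the device used in [15] to prove Markov type. Counting data-dependent partitions follows [13], and Sect. 6 follows the scheme of [3].

Section 2 collects facts on distances and scenario reduction, and Sect. 3 treats stability. Sections 4 and 5 contain the main results. Section 6 gives a finite-sample estimate.

## 2 Distances and scenario reduction

Fix $1\le r<\infty$ and $T\ge2$. With $|\cdot|$ the Euclidean norm, put

$$
|x|_t=\Big(\sum_{s\le t}|x_s|^r\Big)^{1/r},\qquad \|\zeta\|_r=(\mathbb E|\zeta|_T^r)^{1/r}.
$$

The minimal distance $\ell_r(\zeta,\eta)$ is the infimum of $\|\zeta-\eta\|_r$ over all couplings. A coupling is *bicausal* if, for every $t$, $\zeta_{\le t}$ and $\eta$ are conditionally independent given $\eta_{\le t}$, and the same holds with the roles exchanged. The infimum over bicausal couplings is the *nested distance* $\mathsf d_r\ge\ell_r$.

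We use the following result of [2]:

**(H)** $\mathsf d_r(\zeta^{(n)},\xi)\to0$ if and only if $\ell_r(\zeta^{(n)},\xi)\to0$ and, for each $t<T$, the pair $\big(\zeta^{(n)}_{\le t},\operatorname{law}(\zeta^{(n)}_{>t}\mid\zeta^{(n)}_{\le t})\big)$ converges in distribution to the corresponding pair for $\xi$. Here measures carry the weak topology.

Let $\hat\xi$ have scenarios $\xi^i$ with a common root and probabilities $p_i>0$, $i\in I=\{1,\dots,N\}$. The optimal reduction errors and reduction numbers of its first $t$ stages are

$$
D_t(k)=\min_{z^1,\dots,z^k}\Big(\sum_ip_i\min_j|\xi^i-z^j|_t^r\Big)^{1/r},\qquad k_t(\varepsilon)=\min\{k:D_t(k)\le\varepsilon\}.
$$

Both are nondecreasing in $t$.

The *nodes* of a finite process at stage $t$ are its distinct histories up to $t$. Let $n^*(\varepsilon)$ be the least total number of nodes of a process $\eta$ with $\ell_r(\hat\xi,\eta)\le\varepsilon$. The values, probabilities and structure of $\eta$ are unrestricted. If $\eta$ has at most $k$ nodes at stage $t$, then $\ell_r(\hat\xi,\eta)\ge D_t(k)$. Hence

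$$
n^*(\varepsilon)\ge\sum_{t=1}^Tk_t(\varepsilon).\tag{2}
$$

A *$\rho$-approximate reduction* selects at most $k$ scenarios as centers, with error at most $\rho D_t(k)$. For fixed $r$, one with $\rho=12r$ is computable in polynomial time. Indeed, moving each center to its nearest scenario loses at most a factor $2$. Among selections of scenarios, a local optimum for single swaps has ratio $5r$ [7, Theorem 3.2], and ratio $6r$ is reached in polynomial time [7, Sect. 1.1]. The proof there is a sum over the points and is unchanged by weights. Evaluations of norms and powers count as single operations.

**Lemma 2.1** *Martingale differences $Z_l\in L_r$ with values in $\mathbb R^{Td}$ satisfy*

$$
\Big\|\sum_lZ_l\Big\|_r\le2\sqrt r\Big(\sum_l\|Z_l\|_r^q\Big)^{1/q}.
$$

*Proof* For real variables this holds with constant $2^{1/r}$ if $r\le2$ [4], and with constant $\sqrt{r-1}$ if $r>2$ [20]. Let $\tau$ be uniform on $\{1,\dots,T\}$ and $\gamma$ standard Gaussian in $\mathbb R^d$, independent of each other and of the martingale. Then $\mathbb E|\langle\gamma,x_\tau\rangle|^r$ is a fixed multiple of $|x|_T^r$. Apply the real inequality to $\langle\gamma,(Z_l)_\tau\rangle$. □

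For a bounded function $f$ of the first $t+1$ stages, put

$$
\Gamma_t(f,\zeta)=\mathbb E\big|\mathbb E[f(\zeta)\mid\mathcal F_t(\zeta)]\big|.
$$

Given $\xi\in L_r$, fix countable sets $\mathcal L_t$ of bounded Lipschitz functions that are dense in $L_1(\operatorname{law}\xi_{\le t+1})$.

**Lemma 2.2** *Suppose that $\ell_r(\zeta^{(n)},\xi)\to0$ and $\limsup_n\Gamma_t(f,\zeta^{(n)})\le\Gamma_t(f,\xi)$ for all $t<T$ and $f\in\mathcal L_t$. Then $\mathsf d_r(\zeta^{(n)},\xi)\to0$.*

*Proof* Choose couplings with $\|\zeta^{(n)}-\xi\|_r\to0$ and write $\mathcal G_t=\mathcal F_t(\zeta^{(n)})$. For a bounded Lipschitz function $\varphi$ of the whole path, let $\varphi_t=\mathbb E[\varphi(\xi)|\mathcal F_t(\xi)]$. Fix $\alpha>0$.

There is a bounded Lipschitz function $g$ of the first $t$ stages with $\mathbb E|\varphi_t-g(\xi)|\le\alpha$. Since $g(\zeta^{(n)})$ is $\mathcal G_t$-measurable,

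$$
\mathbb E\big|\mathbb E[\varphi_t|\mathcal G_t]-\varphi_t\big|\le2\,\mathbb E|\varphi_t-g(\zeta^{(n)})|\le2\alpha+o(1).
$$

For $t\le s<T$, choose $f\in\mathcal L_s$ with $\mathbb E|\varphi_{s+1}-\varphi_s-f(\xi)|\le\alpha$. Then $\Gamma_s(f,\xi)\le\alpha$, and therefore

$$
\mathbb E\big|\mathbb E[\varphi_{s+1}-\varphi_s|\mathcal G_t]\big|\le\alpha+\Gamma_s(f,\zeta^{(n)})+o(1)\le2\alpha+o(1).
$$

Adding these estimates and letting $\alpha\to0$ shows that $\mathbb E[\varphi(\zeta^{(n)})|\mathcal G_t]-\varphi_t\to0$ in $L_1$. Apply this to a countable family of functions of the future that determines weak convergence. The conditional distributions then converge in probability, and (H) applies. □

## 3 Stability of multistage models

As in [8], decisions belong to $L_{r'}$, where

- $r'=r/(r-1)$ if only costs are random;
- $r'=r$ if only right-hand sides are random;
- $r'=r=2$ if only costs and right-hand sides are random;
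- $r'=\infty$ and $r\ge T$ if technology matrices are random.

We impose the conditions of [8, Sect. 3], expressed in terms of distributions. For some $\delta>0$, let $\mathcal U$ consist of all processes $\zeta$, on any probability space, with $\zeta_1=\xi_1$ and $\ell_r(\zeta,\xi)\le\delta$.

**(A1)** $\xi\in L_r$.

**(A2)** For $\zeta\in\mathcal U$, adapted decisions that satisfy the constraints up to stage $t-1$ have a feasible continuation at stage $t$.

**(A3)** The value $v$ is finite on $\mathcal U$. For some $\alpha>0$, the $\alpha$-optimal decisions are bounded in $L_{r'}$, uniformly on $\mathcal U$.

The next statement adapts the argument of [9, Theorem 2.1] to bicausal couplings. For deterministic constraints see [17].

**Proposition 3.1** *Under (A1)–(A3) there is a constant $C_v$ such that*

$$
|v(\zeta)-v(\eta)|\le C_v\,\mathsf d_r(\zeta,\eta)\qquad(\zeta,\eta\in\mathcal U).
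$$

*If technology matrices are random, $\zeta$ and $\eta$ are assumed bounded; $C_v$ does not depend on their bounds.*

*Proof* Take a bicausal coupling and an $\alpha'$-optimal decision $x$ for $\zeta$, with $0<\alpha'\le\alpha$. Constants $c$ are uniform on $\mathcal U$. The variable $\bar x_t=\mathbb E[x_t|\eta]$ lies in $X_t$ and is $\mathcal F_t(\eta)$-measurable by bicausality. Its residual in the equation for $\eta$ is

$$
w_t=\mathbb E\big[h_t(\zeta_t)-h_t(\eta_t)+(A_{t,1}(\eta_t)-A_{t,1}(\zeta_t))x_{t-1}\,\big|\,\eta\big].
$$

By (A3), $\|w_t\|_r\le c\|\zeta-\eta\|_r$.

Put $\tilde x_1=x_1$. Recursively, let $\tilde x_t$ be the projection of $\bar x_t$ onto the feasible polyhedron determined by $\tilde x_{t-1}$ and $\eta_t$, which is nonempty by (A2). Hoffman's error bound [10] gives

$$
|\tilde x_t-\bar x_t|\le c\big(|w_t|+|A_{t,1}(\eta_t)|\,|\tilde x_{t-1}-\bar x_{t-1}|\big).
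$$

Thus $\tilde x=\bar x$ if only costs are random. For fixed technology matrices, $\|\tilde x-\bar x\|_r\le c\|\zeta-\eta\|_r$. For random ones, $|\tilde x_t-\bar x_t|\le c(1+|\eta|_T)^{T-2}\sum_s|w_s|$. In each case $\tilde x$ belongs to $L_{r'}$ and is feasible for $\eta$. Consequently,

$$
v(\eta)-v(\zeta)-\alpha'\le\mathbb E\sum_t\langle b_t(\eta_t),\tilde x_t-\bar x_t\rangle+\mathbb E\sum_t\langle b_t(\eta_t)-b_t(\zeta_t),x_t\rangle.
$$

In all four cases Hölder's inequality bounds the right side by $c\|\zeta-\eta\|_r$; the last case uses $r\ge T$. Let $\alpha'\to0$, exchange the processes and take the infimum over couplings. □

## 4 Generating scenario trees

### 4.1 Tree construction by random attachment

Choose stages $1=t_0<t_1<\dots<t_L=T$. The stages $t_{l-1}<t\le t_l$ form *block* $l$. For each $l\ge1$, let $\mathcal P_l$ be a partition of $I$ whose cells $c$ have centers $z^c$. Write $c_l(i)$ for the cell containing $i$, and put

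$$
p(c)=\sum_{i\in c}p_i,\qquad e_l=\Big(\sum_ip_i|\xi^i-z^{c_l(i)}|_{t_l}^r\Big)^{1/r}.
$$

The partitions need not refine one another.

Fix integers $M_l\ge1$. The set $V_l$ contains $m_c=\lceil M_lp(c)\rceil$ copies of each cell $c\in\mathcal P_l$. A copy $u$ has weight $\mu(u)=p(c)/m_c$. Thus

$$
n_l:=|V_l|\le|\mathcal P_l|+M_l-1,\qquad\mu(u)\le1/M_l.\tag{3}
$$

Values $M_l>1$ are needed only from Sect. 5 on. Put $\mathcal P_0=\{I\}$ and let $V_0$ consist of the root.

Independently for every $u\in V_l$, $l\ge1$, draw an index $i(u)$ from the cell of $u$, with probabilities proportional to $p_i$. As the parent $\operatorname{pa}(u)\in V_{l-1}$, take a uniformly chosen copy of $c_{l-1}(i(u))$. We write $\mathbb E^*$ for the expectation over these draws.

For fixed draws, the tree process is defined as follows. Let $I_L$ have distribution $p$, put $\hat\xi=\xi^{I_L}$, and let $U_L$ be a uniform copy of $c_L(I_L)$. Set

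$$
I_{l-1}=i(U_l),\qquad U_{l-1}=\operatorname{pa}(U_l).
$$

The process $\xi_{\rm tr}$ starts at the common root and coincides on block $l$ with the center of the cell of $U_l$. It has at most $n_l$ nodes at each stage of that block.

**Theorem 4.1** *For arbitrary partitions, centers and numbers $M_l$,*

$$
\big(\mathbb E^*\|\hat\xi-\xi_{\rm tr}\|_r^r\big)^{1/r}\le9\sqrt r\Big(\sum_{l=1}^Le_l^q\Big)^{1/q}.\tag{4}
$$

*If all $M_l=1$, parents for which $\|\hat\xi-\xi_{\rm tr}\|_r$ satisfies this bound can be found deterministically in polynomial time.*

*Proof* Throughout the proof, expectations and norms include the draws. We show for every $l$ that

$$
\big(\mathbb E^*\mathbb E|\xi^{I_l}-\xi_{\rm tr}|_{t_l}^r\big)^{1/r}\le9\sqrt r\Big(\sum_{j\le l}e_j^q\Big)^{1/q}.\tag{5}
$$

The variables $(I_k,U_k)_{k\ge j}$ are independent of the draws made for $V_j$. Hence $I_L,\dots,I_0$ is a Markov chain. The step from $I_j$ to $I_{j-1}$ has kernel

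$$
Q_j(i,i')=\frac{p_{i'}}{p(c_j(i))}\,\mathbf 1\{i'\in c_j(i)\}.
$$

Since $p_iQ_j(i,i')=p_{i'}Q_j(i',i)$, every $I_j$ has distribution $p$. For the same reason, the reversed sequence is a Markov chain whose step from $I_{j-1}$ to $I_j$ also has kernel $Q_j$.

Let $\pi_j$ set all components after $t_j$ to zero. Let $R$ equal $\xi^{I_j}-z^{c_j(I_j)}$ on block $j$, for $j\le l$, and zero elsewhere. Telescoping on each block gives

$$
\pi_l(\xi^{I_l}-\xi_{\rm tr})=R+\sum_{j=2}^l\pi_{j-1}(\xi^{I_j}-\xi^{I_{j-1}}),\qquad\|R\|_r^r\le\sum_{j\le l}e_j^r.\tag{6}
$$

Let $\bar z_j$ be the $p$-weighted mean of the scenarios in the cell $c_j(I_j)=c_j(I_{j-1})$. The $j$-th summand in (6) is $Z_j-Z_j'$, where

$$
Z_j=\pi_{j-1}(\xi^{I_j}-\bar z_j),\qquad Z_j'=\pi_{j-1}(\xi^{I_{j-1}}-\bar z_j).
$$

The two Markov properties give

$$
\mathbb E[Z_j\mid I_0,\dots,I_{j-1}]=0,\qquad\mathbb E[Z_j'\mid I_j,\dots,I_L]=0.
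$$

So the $Z_j$ are martingale differences for increasing $j$, and the $Z_j'$ for decreasing $j$.

Jensen's inequality gives $\|\pi_j(\bar z_j-z^{c_j(I_j)})\|_r\le e_j$, whence $\|Z_j\|_r,\|Z_j'\|_r\le2e_j$. Apply Lemma 2.1 to both sequences. As $q\le r$, we obtain (5) with the constant $8\sqrt r+1\le9\sqrt r$.

Now let all $M_l=1$ and suppose that some parents have been fixed. The conditional mean of the $r$-th power of the error is

$$
\sum_ip_i\sum_l\sum_{c\in\mathcal P_l}\mathbb P(U_l=c\mid I_L=i)\sum_{t_{l-1}<t\le t_l}|\xi_t^i-z_t^c|^r.
$$

The probabilities are entries of products of the matrices of parent probabilities, in which the rows of fixed nodes are unit vectors. The expression is therefore computable in polynomial time. Fix the parents one at a time without increasing it. □

### 4.2 Trees of nearly minimal size

When the structure of the tree is free, logarithmically many blocks suffice.

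**Algorithm 4.2** Let $\hat\xi$, $\varepsilon>0$ and $\theta>0$ be given.

*Step 1:* Starting from $t=T$, replace $t$ by $T-\lfloor(1+\theta)(T-t+1)\rfloor$ as long as the result is at least $2$. Call the stages visited $t_L>\dots>t_1$.

*Step 2:* For each $l$, compute $\rho$-approximate reductions of the first $t_l$ stages for $k=1,2,\dots$, until the error is at most $\varepsilon/(9\sqrt r\,L^{1/q})$. Form $\mathcal P_l$ by assigning each scenario to a nearest center.

*Step 3:* Put $M_l=1$ and fix the parents as in Theorem 4.1.

**Corollary 4.3** *(a) Let*

$$
\kappa=9\sqrt r\,\rho\Big(1+\frac{\ln T}{\ln(1+\theta)}\Big)^{1/q}.
$$

*Algorithm 4.2 returns a tree with $\|\hat\xi-\xi_{\rm tr}\|_r\le\varepsilon$ whose number of nodes is at most*

$$
(1+\theta)\sum_{t=1}^Tk_t(\varepsilon/\kappa)\le(1+\theta)\,n^*(\varepsilon/\kappa).\tag{7}
$$

*(b) For prescribed $N_2,\dots,N_T$, one can construct a tree with at most $N_t$ nodes at stage $t$ and*

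$$
\|\hat\xi-\xi_{\rm tr}\|_r\le9\sqrt r\,\rho\Big(\sum_{t=2}^TD_t(N_t)^q\Big)^{1/q}.
$$

*This is at most $9\sqrt r\,\rho\,(T-1)^{1/q}$ times the least $\ell_r$-error under these restrictions.*

*For fixed $r$ and $\rho=12r$, both constructions take polynomial time.*

*Proof* For $l\ge2$, Step 1 gives $T-t_{l-1}+1>(1+\theta)(T-t_l+1)$. Hence $L\le1+\ln T/\ln(1+\theta)$. The error bound follows from Theorem 4.1, and Step 2 gives $|\mathcal P_l|\le k_{t_l}(\varepsilon/\kappa)$.

It remains to show, for every nonnegative nondecreasing sequence $(k_t)$, that

$$
\sum_l(t_l-t_{l-1})k_{t_l}\le(1+\theta)\sum_{t=2}^Tk_t.
$$

By linearity it suffices to consider $k_t=\mathbf 1\{t\ge s\}$ with $2\le s\le T$. If $l$ is the first index with $t_l\ge s$, the left side is

$$
T-t_{l-1}\le(1+\theta)(T-t_l+1)\le(1+\theta)(T-s+1).
$$

Adding the root and using (2) proves (7).

For (b), apply Theorem 4.1 with blocks of length one. Every competitor has error at least $\max_tD_t(N_t)$. □

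The first example shows that, for $r\le2$, neither the exponent in (4) nor the order of $\kappa$ in the left side of (7) can be improved.

**Example 4.4** (Sharpness) Let $B\ge1$, $L\ge1$, $b=\lceil8B\rceil$ and $d=2b$. Let block $l$ have length $b^{L-l}$ and first stage $s_l$. Then $T\le b^L$. Take $a_1,\dots,a_L$ independent and uniform on the standard basis of $\mathbb R^b$, and $a_0=0$. Put

$$
\hat\xi_{s_l}=(a_l,\ 8L\,a_{l-1}),
$$

and let all other components vanish.

For $t$ in block $l$, replacing $a_l$ by zero causes error $1$ on the first $t$ stages. Hence $k_t(1)\le b^{l-1}$ and $\sum_tk_t(1)\le2Lb^{L-1}$. We claim that every process $\eta$ with at most $2BLb^{L-1}$ nodes satisfies

$$
\ell_r(\hat\xi,\eta)\ge\frac{L^{1/r}}{12}\ge\frac1{12}\Big(\frac{\ln T}{\ln\lceil8B\rceil}\Big)^{1/r}.\tag{8}
$$

Let $\nu_l$ be the number of nodes of $\eta$ at $s_l$. Since $\sum_l\nu_lb^{L-l}\le2BLb^{L-1}$, at least $L/2$ indices satisfy $\nu_l\le4Bb^{l-1}\le b^l/2$. Fix such an $l$, and consider any coupling with error $\varepsilon$. We may assume $\varepsilon\le L$.

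Estimate $a_l$ from the first half of $\eta_{s_l}$, and each $a_j$ with $j<l$ from the second half of $\eta_{s_{j+1}}/(8L)$, by taking a nearest basis vector. The joint estimate takes at most $\nu_l$ values, so it is correct with probability at most $1/2$. A mistake for some $j<l$ implies $|\hat\xi-\eta|_T\ge8L/\sqrt2$, which has probability below $1/4$ by Markov's inequality. Thus $a_l$ is estimated wrongly with probability at least $1/4$, and then $|\hat\xi_{s_l}-\eta_{s_l}|\ge1/\sqrt2$.

Summing over these $l$ gives $\varepsilon^r\ge2^{-r/2}L/8$, which proves (8).

The forward method of [8] admits no guarantee like (7), however its scenarios and tolerances are chosen.

**Example 4.5** (Forward bundling) Let $T=3$ and $d=1$. For $a,b\in\{1,\dots,k\}$, give the scenario $(0,b,Ha)$ probability $\delta/k^2+(1-\delta)\mathbf 1\{a=b\}/k$. The tree with scenarios $(0,a,Ha)$ has $2k+1$ nodes and error at most $k\delta^{1/r}$.

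Take $\varepsilon=1/(2k)$. For any given $\kappa$, a small $\delta>0$ gives $n^*(\varepsilon/\kappa)\le2k+1$. A forward tree with error at most $\varepsilon$ must keep every second-stage value, because deleting one costs at least $k^{-1/r}$. If $H(\delta/k^2)^{1/r}>\varepsilon$, it must then keep all $k^2$ leaves.

## 5 Convergence

From now on every block has length one, and all objects of Sect. 4.1 are indexed by their stage. Thus $\mathcal P_1=\{I\}$ and $n_1=1$.

The partitions come from selected sets $S_t\subseteq I$, with $S_1=\{1\}$. These sets are chosen before the draws and may depend measurably on the entire scenarios, including their futures. We consider two rules. In both, ties go to the smallest index.

**(V)** Each scenario is assigned to the nearest $\xi^j$, $j\in S_t$, in the seminorm $|\cdot|_t$. This $\xi^j$ is the center of its cell. The $M_t$ are arbitrary, and we put

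$$
\beta=\sum_{t=1}^{T-1}\sqrt{n_t/M_{t+1}}.
$$

**(F)** The set $S_t$ meets every cell of $\mathcal P_{t-1}$, and selected members of the same cell have distinct values at stage $t$. Each cell is split by assigning its members to the nearest of these values. A new center is the old center continued by that value. We put $M_t=1$ and $\beta=0$.

Under (F) all parents are determined, and $\xi_{\rm tr}$ is the forward tree of [8, Algorithm 4.5]. In that case $e_t\le e_T=\|\hat\xi-\xi_{\rm tr}\|_r$.

For either rule, write

$$
\bar e=\sum_{t=2}^Te_t,\qquad K=\max_{t<T}|S_t|.
$$

We consider a sequence of initial processes with root $\xi_1$, suppress its index, and assume one of the following conditions.

**(C1)** $\|\xi-\hat\xi\|_r\to0$ and $\sup_{|Z|\le1}\mathbb E\big|\mathbb E[Z|\mathcal F_t(\xi)]-\mathbb E[Z|\mathcal F_t(\hat\xi)]\big|\to0$ for $t<T$.

**(C2)** $\|\xi-\hat\xi\|_r\to0$ and $\mathcal F_t(\hat\xi)\subseteq\mathcal F_t(\xi)$ for $t<T$.

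**(C3)** The $\xi^i$ are independent copies of $\xi$, $p_i=1/N$, $N\to\infty$, and $K/N\to0$ in probability.

The first two are implied by the conditions of the same names in [8]. Under (C3), $\hat\xi$ is typically a fan that reveals its whole future at stage $2$.

Let $\|\cdot\|$ denote the $\ell^1$-norm on $\mathbb R^m$. For vectors $g_i\in\mathbb R^m$, $i\in I$, put

$$
G_t(g)=\sum_{c\in\mathcal P_t}\Big\|\sum_{i\in c}p_ig_i\Big\|.
$$

For a function $g$ of the scenarios we take $g_i=g(\xi^i)$. The first lemma says that the tree reveals little more at stage $t$ than the partition $\mathcal P_t$ does.

**Lemma 5.1** *Under (V) or (F), for each $t<T$ there is a random index $J$ with*

$$
\mathbb E^*\mathbb E|\xi^J-\xi_{\rm tr}|_{t+1}\le9\sqrt r\,\bar e\tag{9}
$$

*such that, whenever all $\|g_i\|\le1$,*

$$
\mathbb E^*\Big(\mathbb E\big\|\mathbb E[g_J|\mathcal F_t(\xi_{\rm tr})]\big\|-G_t(g)\Big)^+\le\sqrt m\,\beta.\tag{10}
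$$

*Proof* For fixed draws, $\mathcal F_t(\xi_{\rm tr})\subseteq\sigma(U_t)$. By Jensen's inequality it suffices to prove (10) with conditioning on $U_t$.

Under (F), take $J=I_T$. Then $U_t$ is the cell of $J$ in $\mathcal P_t$, and both claims follow.

Under (V), take $J=I_t=i(U_{t+1})$. Averaged over the draws, $J$ has distribution $p$, and it lies in the cell of $U_{t+1}$. The mean error at stage $t+1$ is therefore at most $e_{t+1}$. The earlier stages are covered by (5), which proves (9).

For fixed draws, let $W(u)=\mathbb P(U_s=u)$ for $u\in V_s$, and put $\Delta_s=\sum_{u\in V_s}|W(u)-\mu(u)|$. For $w\in V_t$, define

$$
Y_w=\sum_{u\in V_{t+1}}\mu(u)\,g_{i(u)}\,\mathbf 1\{\operatorname{pa}(u)=w\}.
$$

With $W(u)$ in place of $\mu(u)$, this sum equals $\mathbb E[g_J\mathbf 1\{U_t=w\}]$. Hence

$$
\sum_w\big\|\mathbb E[g_J\mathbf 1\{U_t=w\}]-Y_w\big\|\le\Delta_{t+1}.\tag{11}
$$

If $w$ is a copy of $c$, then $\mathbb E^*Y_w=m_c^{-1}\sum_{i\in c}p_ig_i$. Thus $\sum_w\|\mathbb E^*Y_w\|=G_t(g)$.

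The summands of $Y_w$ are independent. By (3), the sum of the variances of its coordinates is at most

$$
\sum_u\mu(u)^2\,\mathbb P^*(\operatorname{pa}(u)=w)\le\mu(w)/M_{t+1}.
$$

The Cauchy–Schwarz inequality yields

$$
\mathbb E^*\sum_w\|Y_w-\mathbb E^*Y_w\|\le\sqrt{m\,n_t/M_{t+1}}.\tag{12}
$$

For $m=1$ and $g\equiv1$, (11) and (12) give $\mathbb E^*\Delta_t\le\mathbb E^*\Delta_{t+1}+\sqrt{n_t/M_{t+1}}$. Since $\Delta_T=0$, it follows that $\mathbb E^*\Delta_{t+1}\le\sum_{t<s<T}\sqrt{n_s/M_{s+1}}$. Using (11) and (12) for general $g$ now proves (10). □

The second lemma limits what the selection of the $S_t$ can reveal about the future of a sample.

**Lemma 5.2** *Let the $\xi^i$ be independent copies of $\xi$ and $p_i=1/N$. Let $t<T$, and let $g$ be measurable with values in $\mathbb R^m$, $\|g\|\le1$ and $\mathbb E[g(\xi)|\mathcal F_t(\xi)]=0$. For either rule and $1/N\le y\le1$,*

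$$
\mathbb E\max G_t(g)\le\sqrt{2y\big(m+T\ln(e/y)\big)},
$$

*where the maximum is over all selections with $K\le yN$.*

*Proof* Condition on all histories $\xi^i_{\le t}$. The $g(\xi^i)$ remain independent and are centered. The partition $\mathcal P_t$ is now determined by $S_2,\dots,S_t$. With $k=\lfloor yN\rfloor$, there are at most $(eN/k)^{kT}$ possible partitions, each with at most $k$ cells.

For each partition, $G_t(g)$ is the maximum of $N^{-1}\sum_i\langle\sigma_{c_t(i)},g(\xi^i)\rangle$ over at most $2^{km}$ choices of $\sigma_c\in\{-1,1\}^m$. Each such sum has independent centered terms in $[-1,1]$. By Hoeffding's lemma, the maximum of $A$ such averages has mean at most $\sqrt{2\ln A/N}$. The claim follows because $y\ln(e/y)$ increases on $(0,1]$. □

**Theorem 5.3** *Let $\xi\in L_r$, and let the trees be constructed by (V) or (F) under one of (C1), (C2), (C3). If $\bar e\to0$ and $\beta\to0$ in probability, then*

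$$
\mathsf d_r(\xi,\xi_{\rm tr})\to0\quad\text{in probability}.
$$

*If (A2) and (A3) hold, and $\xi$ is bounded in the case of random technology matrices, then also $v(\xi_{\rm tr})\to v(\xi)$ in probability.*

*Proof* In all three cases $\ell_r(\xi,\hat\xi)\to0$; under (C3) this is the convergence of empirical measures with finite $r$-th moment. Theorem 4.1 and Markov's inequality, applied conditionally on the sample, give $\ell_r(\xi,\xi_{\rm tr})\to0$ in probability.

Fix $t<T$ and $f\in\mathcal L_t$. By homogeneity we may assume $|f|\le1$. Below, $o(1)$ refers to convergence in probability. As $f$ is Lipschitz, Lemma 5.1 gives

$$
\Gamma_t(f,\xi_{\rm tr})\le G_t(f)+o(1).
$$

Under (C1) or (C2), we use that scenarios with the same history up to $t$ lie in the same cell of $\mathcal P_t$. Therefore

$$
G_t(f)\le\Gamma_t(f,\hat\xi)\le\mathbb E\big|\mathbb E[f(\xi)|\mathcal F_t(\hat\xi)]\big|+o(1)\le\Gamma_t(f,\xi)+o(1).
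$$

The last step follows directly from (C1), and from Jensen's inequality under (C2).

Under (C3), put $f_t(\xi_{\le t})=\mathbb E[f(\xi)|\mathcal F_t(\xi)]$ and $g=(f-f_t)/2$. Then

$$
G_t(f)\le\frac1N\sum_i|f_t(\xi^i_{\le t})|+2G_t(g).
$$

The average converges to $\Gamma_t(f,\xi)$. There are deterministic $y_N\to0$ with $\mathbb P(K\le y_NN)\to1$, so $G_t(g)=o(1)$ by Lemma 5.2.

In every case, $(\Gamma_t(f,\xi_{\rm tr})-\Gamma_t(f,\xi))^+\to0$ in probability. Every subsequence has a further subsequence along which these countably many limits, and that of $\ell_r$, hold almost surely. Lemma 2.2 proves the first claim, and Proposition 3.1 the second. □

For the forward method the condition on $K$ cannot be weakened.

**Corollary 5.4** *Let $\xi\in L_r$, and suppose that $\operatorname{law}(\xi_T|\xi_{\le T-1})$ almost surely has infinite support. Apply (F) to $N$ independent, equally weighted samples, with $\|\hat\xi-\xi_{\rm tr}\|_r\to0$ in probability. Then $\mathsf d_r(\xi,\xi_{\rm tr})\to0$ in probability if and only if $K/N\to0$ in probability.*

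*Proof* Sufficiency is Theorem 5.3. If necessity failed, passing to subsequences would give a realization with $\mathsf d_r(\xi,\xi_{\rm tr})\to0$ and $K\ge aN$ for some $a>0$.

Under (F), $K$ is the number of nodes at stage $T-1$. At most $aN/2$ of them contain more than $2/a$ samples. The remaining nodes carry probability at least $a/2$ and have at most $2/a$ successors each.

The measures supported on at most $2/a$ points form a weakly closed set. By (H) and the portmanteau theorem, $\operatorname{law}(\xi_T|\xi_{\le T-1})$ belongs to this set with probability at least $a/2$. This is a contradiction. □

Near-optimality and convergence can be obtained together, with parameters that do not depend on $\xi$.

**Corollary 5.5** *Take $N$ independent, equally weighted samples of $\xi\in L_r$ and fix $\theta>0$. Let $1=N_1\le\dots\le N_T\le N$ be deterministic, with $N_t/N_{t+1}\to0$ as $N\to\infty$. Apply (V) with $\rho$-approximate reductions to $N_t$ scenarios and $M_t=\lceil\theta N_t\rceil$. Then:*

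1. *The tree has at most $(1+\theta)N_t$ nodes at stage $t$.*
2. *The left side of (4) is at most $9\sqrt r\,\rho\,(T-1)^{1/q}$ times the least $\ell_r$-distance from $\hat\xi$ to a tree with at most $N_t$ nodes at each stage $t$.*
3. *The conclusions of Theorem 5.3 hold.*

*Proof* The first two claims follow from (3) and (4). Moreover, $\beta\to0$ and $K/N\le N_{T-1}/N_T\to0$. Finally, $D_t(N_t)$ is at most $\ell_r(\xi,\hat\xi)$ plus the least $L_r$-error of an $N_t$-point approximation of $\xi_{\le t}$. Both terms tend to zero for $t\ge2$, so $\bar e\to0$. □

## 6 Bounds on the nested distance

For regular processes, the filtration distance in the estimates of [8] can be replaced by numbers of nodes. Let $r=1$, and write $P_t(x)$ for the distribution of $\xi_{t+1}$ given $\xi_{\le t}=x$. For $0<y\le1$, put $\psi(y)=y^{1/d}$ if $d\ge3$, and $\psi(y)=\sqrt y\,\ln(e/y)$ if $d\le2$.

**Proposition 6.1** *Let every $\xi_t$ take values in $[0,1]^d$. Suppose that $\ell_1(P_t(x),P_t(x'))\le\Lambda|x-x'|_t$ for all $t<T$ and all $x,x'$ in a set of full measure. Apply (V) or (F) to $N$ independent, equally weighted samples, with $K/N+\beta^2\le y$ for a deterministic $y\le1$. Then*

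$$
\mathbb E\,\mathsf d_1(\xi,\xi_{\rm tr})\le C\big(\mathbb E\bar e+\psi(y)\big),
$$

*where the expectations are over the sample and the draws, and $C$ depends only on $d$, $T$ and $\Lambda$.*

*Proof* Fix the sample and the draws. Couple $\xi$ and $\xi_{\rm tr}$ by choosing, stage by stage, optimal couplings of their conditional distributions. This coupling is bicausal. Put $a_t=\mathbb E|\xi-\xi_{\rm tr}|_t$, so that $a_1=0$ and $\mathsf d_1(\xi,\xi_{\rm tr})\le a_T$.

With $J$ from Lemma 5.1, consider the following functions of the history of the tree:

$$
\bar P=\mathbb E[P_t(\xi^J_{\le t})\mid\mathcal F_t(\xi_{\rm tr})],\qquad\bar Q=\operatorname{law}(\xi^J_{t+1}\mid\mathcal F_t(\xi_{\rm tr})).
$$

Pass from $P_t(\xi_{\le t})$ through $\bar P$ and $\bar Q$ to the conditional distribution of the tree. The convexity of $\ell_1$ and the Lipschitz condition give

$$
a_{t+1}\le(1+\Lambda)\big(a_t+\mathbb E|\xi^J-\xi_{\rm tr}|_{t+1}\big)+\mathbb E\,\ell_1(\bar P,\bar Q).\tag{13}
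$$

Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $2^{jd}$ dyadic cubes. For every integer $k\ge1$, the multiscale estimate [22, Proposition 1] gives

$$
\ell_1(\bar P,\bar Q)\le\sqrt d\Big(2^{-k}+2\sum_{j=1}^k2^{-j}\sum_{B\in\mathcal D_j}|\bar P(B)-\bar Q(B)|\Big).
$$

The inner sum is $2\|\mathbb E[g(\xi^J)|\mathcal F_t(\xi_{\rm tr})]\|$, where

$$
g(x)=\tfrac12\big(\mathbf 1_B(x_{t+1})-P_t(x_{\le t})(B)\big)_{B\in\mathcal D_j}.
$$

Lemmas 5.1 and 5.2 apply with $m=2^{jd}$. After averaging over the sample and the draws, the last term of (13) is therefore at most

$$
C\Big(2^{-k}+\sqrt y\sum_{j=1}^k2^{j(d/2-1)}+\sqrt{y\ln(e/y)}\Big).
$$

Choosing $2^k$ of order $y^{-1/\max\{d,2\}}$ bounds this by $C\psi(y)$. Use (9) and iterate (13). □

For example, let $d\ge3$ and $h=N^{-1/(d(T-1))}$, and take $N_t=\lceil h^{-d(t-1)}\rceil$ in Corollary 5.5. Then $\bar e=O(h)$ and $y=O(h^d)$, so the expected nested distance is $O(N^{-1/(d(T-1))})$. This is the rate obtained in [3] for a fixed grid. Here it holds for trees that are fitted to the sample and also satisfy the first two claims of Corollary 5.5.

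## 7 Conclusions

Separate reductions of the stages can be joined into a tree with an error bounded by the $\ell^q$-norm of their errors, up to a factor $9\sqrt r$. The minimal number of nodes is thereby determined by two-stage reduction numbers, up to a factor $1+\theta$ and a factor of order $(\log T)^{1/q}$ in the tolerance. For sampled scenarios, conditions on the numbers of nodes replace conditions on filtrations, both for the new construction and for the forward method.

The results have the following limits. Example 4.4 proves sharpness of the comparison with reduction numbers, and only for $r\le2$. It does not exclude a polynomial algorithm with a better ratio against $n^*$. The trees of Algorithm 4.2 branch at few stages and are guaranteed only in $L_r$. The simultaneous guarantee for optimal values is that of Corollary 5.5, with the factor $(T-1)^{1/q}$. Theorem 5.3 does not cover the backward algorithm of [8].
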